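\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bbm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\textnormal{N}}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\post}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{The shape of inconsistent posteriors in Gaussian models\\ with unknown variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Gaussian models with unknown variance, posterior contraction is derived from a prior mass condition and two sieve conditions. Without the sieve conditions, the posterior can be inconsistent. We show that it can be inconsistent in only one way. For every joint prior with enough mass near the truth, the posterior of a typical finite set of coordinates of the mean is asymptotically that of a Gaussian random effects model in which part of the noise is counted as signal. We determine the worst-case rate of this approximation. We also show that the residual of the posterior mean is asymptotically a multiple of the true noise vector. An explicit rescaling therefore recovers both true parameters from an inconsistent posterior, unless that posterior nearly interpolates the data. We illustrate the results with continuous spike-and-slab priors and with pointwise credible intervals in nonparametric regression.
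\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider an observation
\begin{align}
y\sim \N_n(\mu_0,\sigma_0^2I_n),
\label{eqn:model}
\end{align}
where $\mu_0\in\R^n$ and $\sigma_0>0$ are both unknown, and let $\Pi$ be a prior for $(\mu,\sigma)$. The true parameters and the prior may depend on $n$. \citet{jeong2025} constructed tests for this model in the metric
\begin{align*}
d((\mu_1,\sigma_1),(\mu_2,\sigma_2))=\big(n^{-1}\norm{\mu_1-\mu_2}_2^2+|\sigma_1-\sigma_2|^2\big)^{1/2}.
\end{align*}
Following \citet{ghosal2000}, these tests yield a contraction rate $\epsilon_n$ under three conditions. The first is the prior mass condition
\begin{align}
\Pi\{\norm{\mu-\mu_0}_2^2\le n\epsilon_n^2,\ |\sigma^2-\sigma_0^2|\le\sigma_0\epsilon_n\}\ge e^{-Cn\epsilon_n^2/\sigma_0^2}.
\label{eqn:mass}
\end{align}
The other two ask for a sieve that has small entropy and carries almost all of the prior. They are needed to combine local tests into a global one.

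The sieve conditions cannot simply be deleted. For $h\in(0,1)$, the random effects prior $\mu\sim\N_n(\mu_0,h\sigma_0^2I_n)$ with $\sigma^2=(1-h)\sigma_0^2$ gives $y$ exactly the distribution \eqref{eqn:model}. Its posterior is
\begin{align}
\mu\mid y\sim \N_n\big(\mu_0+h(y-\mu_0),\ h(1-h)\sigma_0^2I_n\big),
\label{eqn:re}
\end{align}
which is inconsistent. Adding an atom of weight $1/n$ at the truth ensures \eqref{eqn:mass} and barely changes the posterior. This example looks special, since \eqref{eqn:mass} says nothing about the prior away from the truth. We therefore ask what an inconsistent posterior can look like in general, and whether the true parameters can still be read from it.

Existing theory under prior mass alone concerns other objects. Posteriors can be inconsistent despite Kullback-Leibler support \citep{barron1999b}, whereas Ces\`aro averages of predictive densities \citep{barron1999a} and fractional posteriors \citep{walker2001,bhattacharya2019} converge. \citet{castillo2024} transfer results from fractional to ordinary posteriors by means of a specially chosen prior for the noise variance. Biased or inconsistent variance posteriors have been analyzed for particular classes of priors \citep{moran2019,finocchio2020,wakayama2026}. Finite-dimensional marginals of posteriors that do not contract have been studied for generalized linear models in the proportional regime \citep{saenz2026}, and for slightly perturbed models in which the truth is drawn from the prior \citep{barbier2022}. We know of no result that identifies the shape of an inconsistent posterior for an arbitrary prior and a nonrandom truth.

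We prove that \eqref{eqn:re} is the only possibility. Under \eqref{eqn:mass} alone, the posterior of a typical finite set of coordinates is asymptotically given by \eqref{eqn:re} with $h=1-\sigma^2/\sigma_0^2$, mixed over the posterior of $\sigma$. The prior affects the limit only through this one-dimensional mixing distribution, and every mixing distribution can occur. The worst-case approximation error has the exact order $(\log(\sigma_0/\epsilon_n))^{-1/2}$. We then show that the posterior means of $\mu$ and $\sigma^2$ can be combined into a consistent estimator of $(\mu_0,\sigma_0)$, even when both are inconsistent. These results are in Section~\ref{sec:main}. Section~\ref{sec:app} treats two regression problems, and Section~\ref{sec:disc} describes what remains open.

\section{Main results}
\label{sec:main}

Write $\theta=(\mu,\sigma)$, $\theta_0=(\mu_0,\sigma_0)$, and $\norm{x}_n=n^{-1/2}\norm{x}_2$. Let $P_\theta$, $\E_\theta$, and $p_\theta$ be the distribution, expectation, and density of $\N_n(\mu,\sigma^2I_n)$. The symbols $\E$, $O_P$, and $o_P$ refer to $P_{\theta_0}$. We put $\ell_\theta=p_\theta/p_{\theta_0}$ and $D=\int\ell_\theta\,d\Pi(\theta)$, and we write $\post{\cdot}$ for posterior expectation. Our standing assumption is that
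\begin{align}
P_{\theta_0}\{D(y)\ge e^{-n\delta_n^2}\}\to1,\qquad \delta_n\to0,\qquad n\delta_n^2\ge\log n.
\label{eqn:ev}
\end{align}
If $\epsilon_n/\sigma_0\to0$ and $n\epsilon_n^2/\sigma_0^2\ge\log n$, then \eqref{eqn:mass} implies \eqref{eqn:ev} with $\delta_n$ a constant multiple of $\epsilon_n/\sigma_0$. This is the usual lower bound on the evidence; see Lemma~8.21 of \citet{ghosal2017} and the proof of Theorem~3 of \citet{jeong2025}. We do not assume that $\mu$ and $\sigma$ are independent under the prior.

All statements are equivariant under changes of location and scale. \emph{In the proofs we therefore take $\mu_0=0$ and $\sigma_0=1$.} We also write $\delta=\delta_n$, take $n$ large, and let $c$ and $C$ denote positive constants that may change from line to line. In this normalization, define
\begin{align*}
\varrho^2=\norm{\mu}_n^2+\sigma^2,\qquad b=\sigma^{-2}-1,\qquad v=\nabla_y\log\ell_\theta(y)=y-(y-\mu)/\sigma^2.
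\end{align*}
Since $\log\ell_\theta$ is quadratic,
\begin{align}
\ell_\theta(y+t)=\ell_\theta(y)\exp\{t^Tv-b\norm{t}_2^2/2\},\qquad t\in\R^n.
\label{eqn:shift}
\end{align}
Let $\mathcal A_n=\{D(y)\ge e^{-n\delta^2},\ |\norm{y}_n-1|\le4\delta\}$ and $\E'X=\E(X\ind_{\mathcal A_n})$. By Fubini's theorem, every function $G(y,\theta)\ge0$ satisfies
\begin{align}
\E'\post{G}\le e^{n\delta^2}\int\E_\theta\big[G(y,\theta)\ind_{\mathcal A_n}\big]\,d\Pi(\theta).
\label{eqn:transfer}
\end{align}

We begin with an elementary observation. The posterior concentrates near the $d$-sphere with center $(\mu_0,0)$ and radius $\sigma_0$.

\begin{theorem}[Localization]
\label{thm:loc}
Under \eqref{eqn:ev},
$\big\langle\,\big|\norm{\mu-\mu_0}_n^2+\sigma^2-\sigma_0^2\big|\,\big\rangle=O_P(\sigma_0^2\delta_n)$.
\end{theorem}

\begin{proof}
Under $P_\theta$, the variable $\norm{y}_2$ is a $\sigma$-Lipschitz function of a standard normal vector. Its second moment is $n\varrho^2$ and its variance is at most $\sigma^2$, so its mean is within $\sigma$ of $\sqrt n\varrho$. As $\sqrt n\delta\ge1$, Gaussian concentration gives
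\begin{align}
P_\theta\{|\norm{y}_n-\varrho|>4\sigma\delta\}\le2e^{-9n\delta^2/2}.
\label{eqn:conc}
\end{align}
In particular, $P_{\theta_0}(\mathcal A_n)\to1$. Next, the inequality $e^x\ge1+x$ gives
\begin{align*}
\E_\theta e^{-\norm{y}_2^2/2}=(1+\sigma^2)^{-n/2}\exp\left\{-\frac{n\norm{\mu}_n^2}{2(1+\sigma^2)}\right\}\le(1+\varrho^2)^{-n/2}.
\end{align*}
This shows that $\post{\varrho^2}<\infty$ almost surely when $n\ge2$. Because $\norm{y}_2^2\le2n$ on $\mathcal A_n$, it also shows that $P_\theta(\mathcal A_n)\le(e/\varrho)^n$. Hence, by \eqref{eqn:transfer},
\begin{align}
\E'\post{\varrho^2\ind\{\varrho>3\}}\le9e^{n\delta^2}(e/3)^n\le e^{-n/20}.
\label{eqn:tail}
\end{align}
If $\varrho\le3$, then $|\varrho^2-1|\le8$. If in addition $y\in\mathcal A_n$ and the event in \eqref{eqn:conc} does not occur, then $|\varrho-1|\le16\delta$. Another use of \eqref{eqn:transfer} yields
\begin{align}
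\E'\post{|\varrho^2-1|}\le64\delta+16e^{-7n\delta^2/2}+e^{-n/20}\le C\delta,
\label{eqn:loc}
\end{align}
which proves the assertion.
\end{proof}

Thus $d^2(\theta,\theta_0)$ is close to $2\sigma_0(\sigma_0-\sigma)$ under the posterior, and the joint posterior is consistent exactly when its $\sigma$-marginal is. Theorem~\ref{thm:loc} says nothing about the direction of $\mu-\mu_0$. Our tool for this is a bound on the gradient of the evidence, which holds for each part of the prior separately. For a measurable function $a(\theta)$ with values in $[0,1]$, let
\begin{align*}
D_a(y)=\int a(\theta)\ell_\theta(y)\,d\Pi(\theta)+e^{-2n\delta_n^2}.
\end{align*}
The added constant lets us treat parts of the prior that have no mass near the truth. It is harmless, because
\begin{align}
D_a/D\le\post{a}+1/n\le2\quad\text{on }\mathcal A_n.
\label{eqn:ratio}
\end{align}

\begin{theorem}[Score inequality]
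\label{thm:score}
Let $\theta_0=(0,1)$, $s\in(0,1]$, and $n^{-1/2}\le\delta_n\le1$. For every prior $\Pi$ and every $a$ that vanishes outside $\{\varrho\le3,\ \sigma\ge s\}$,
\begin{align*}
\E\norm{\nabla\log D_a(y)}_n^2\le16\delta_n/s^2.
\end{align*}
\end{theorem}

\begin{proof}
We have $D_a=\int\ell_\theta\,d\Lambda$, where $\Lambda$ is the measure $a\Pi$ plus an atom of weight $e^{-2n\delta^2}$ at $\theta_0$. This measure has mass at most $2$ and is supported on the compact set $\{\varrho\le3,\ \sigma\ge s\}$. Consequently, $\log D_a$ is smooth and its first two derivatives grow at most polynomially. Let $\mathcal L=\Delta-y^T\nabla$. Gaussian integration by parts gives $\E\mathcal L\log D_a=0$, that is,
\begin{align}
\E\norm{\nabla\log D_a}_2^2=\E\frac{\mathcal LD_a}{D_a}=\E\int\Gamma\,\frac{\ell_\theta}{D_a}\,d\Lambda,\qquad \Gamma=\frac{\mathcal L\ell_\theta}{\ell_\theta}.
\label{eqn:ibp}
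\end{align}
With $\xi=(y-\mu)/\sigma$, we find
\begin{align*}
\Gamma=-nb+v^T(v-y)=b(\norm{\xi}_2^2-n)-\mu^T\xi/\sigma.
\end{align*}
Under $P_\theta$, the vector $\xi$ is standard normal. Put $\lambda=s^2\delta/4$. On the support of $\Lambda$, we have $|b|\le s^{-2}$ and so $|2\lambda b|\le1/2$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$,
\begin{align*}
\log\E_\theta e^{\lambda\Gamma}
=-\frac n2\log(1-2\lambda b)-n\lambda b+\frac{\lambda^2\norm{\mu}_2^2}{2\sigma^2(1-2\lambda b)}
\le\lambda^2\left(\frac{2n}{s^4}+\frac{9n}{s^2}\right)\le n\delta^2.
\end{align*}
Jensen's inequality for the probability measure $(\ell_\theta/D_a)\,d\Lambda$ and the bound $D_a\ge e^{-2n\delta^2}$ give
\begin{align*}
\lambda\int\Gamma\,\frac{\ell_\theta}{D_a}\,d\Lambda\le\log\int e^{\lambda\Gamma}\ell_\theta\,d\Lambda+2n\delta^2.
\end{align*}
By Jensen's inequality again, the expectation of the right-hand side is at most $\log\int\E_\theta e^{\lambda\Gamma}d\Lambda+2n\delta^2\le\log2+3n\delta^2\le4n\delta^2$. Dividing by $n\lambda$ and using \eqref{eqn:ibp} completes the proof.
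\end{proof}

Integration by parts has been combined with entropy inequalities before, notably by \citet{leung2006} for exponential weights and by \citet{eldan2019} for reverse logarithmic Sobolev inequalities. The latter authors integrate the squared gradient against the tilted measure, and their bound contains a Gaussian width. Theorem~\ref{thm:score} integrates against the true distribution, and it contains no measure of the complexity of the prior.

We can now state the main result. Let $h(\sigma)=\max\{1-\sigma^2/\sigma_0^2,0\}$. Define $\Pi^*(\cdot\mid y)$ by first drawing $\sigma$ from its marginal posterior and then drawing $\mu$ from \eqref{eqn:re} with $h=h(\sigma)$. For $S\subset\{1,\dots,n\}$, let $\Pi_S$ and $\Pi_S^*$ be the distributions of $\sigma_0^{-1}(\sigma,\mu_S-\mu_{0,S})$ under $\Pi(\cdot\mid y)$ and $\Pi^*(\cdot\mid y)$. The bounded Lipschitz distance $d_{\rm BL}(P,Q)$ is the supremum of $|\int\phi\,d(P-Q)|$ over $1$-Lipschitz functions $\phi$ with $|\phi|\le1$.

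\begin{theorem}[Limit shape]
\label{thm:shape}
Under \eqref{eqn:ev}, for every fixed $k\ge1$,
\begin{align*}
\binom nk^{-1}\sum_{S:|S|=k}d_{\rm BL}(\Pi_S,\Pi_S^*)=O_P\left(\frac1{\sqrt{\log(1/\delta_n)}}\right).
\end{align*}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:score}, the evidence hardly changes when a few typical coordinates of $y$ are shifted. By \eqref{eqn:shift}, this determines the posterior moment generating function of $v_S$. We pass to characteristic functions by analytic continuation.

Let $S$ be a uniformly chosen set of size $k$, independent of $y$. In this proof, $\E$ and $\E'$ also average over $S$, and constants may depend on $k$. Put
\begin{align*}
T=\sqrt{\log(1/\delta)}/20,\qquad \zeta=1/\lceil\delta^{-1/100}\rceil,
\end{align*}
so that $e^{2T^2}=\delta^{-1/200}$, and $T\ge1$ for large $n$. Fix $(\omega_0,\omega)\in\R\times\R^k$ of norm at most $T$. At this point, the characteristic functions of $\Pi_S$ and $\Pi_S^*$ differ by $\post{\psi}$, where
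\begin{align*}
\psi=e^{i\omega_0\sigma}\left(e^{i\omega^T\mu_S}-e^{ih\omega^Ty_S-h(1-h)\norm{\omega}_2^2/2}\right),\qquad h=h(\sigma).
\end{align*}

{\it Step 1: real shifts.}
Let $s\in[\zeta,1]$ be a multiple of $\zeta^2$, and let $a$ be the indicator of the cell $\{\varrho\le3,\ s\le\sigma<s+\zeta^2\}$. Define $t\in\R^n$ by $t_S=s^2\omega$ and $t_{S^c}=0$. For $x\in[-2,2]$, let
\begin{align*}
U(x)=\log D_a(y+xt)-\log D_a(y).
\end{align*}
For a fixed $S$ and a function $F\ge0$, a change of measure and the Cauchy-Schwarz inequality give $\E F(y+xt)\le e^{x^2\norm{t}_2^2/2}(\E F(y)^2)^{1/2}$. We apply this to $F=\norm{(\nabla\log D_a)_S}_2$ along the segment from $y$ to $y+xt$ and then average over $S$. By Theorem~\ref{thm:score},
\begin{align}
\E|U(x)|\le2s^2Te^{2T^2}\big(k\,\E\norm{\nabla\log D_a}_n^2\big)^{1/2}\le C\delta^{2/5}.
\label{eqn:U}
\end{align}

{\it Step 2: an imaginary shift.}
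Consider the entire function
\begin{align*}
H(z)=\big\langle a\,\big(\exp\{zt^Tv-z^2b\norm{t}_2^2/2\}-1\big)\big\rangle,\qquad z\in\mathbb C.
\end{align*}
By \eqref{eqn:shift}, $H(x)=(D_a(y)/D(y))(e^{U(x)}-1)$ for $x\in[-2,2]$. Let $\eta=\delta^{1/4}$. Convexity gives $e^{|U|}-1\le\eta e^{|U|/\eta}$, and on the cell we have $b\norm{t}_2^2\le T^2$. Therefore, on $\mathcal A_n$, \eqref{eqn:shift} and \eqref{eqn:ratio} imply
\begin{align*}
|H(x)|&\le2\eta\,e^{|U(x)|/\eta},&&x\in[-2,2],\\
|H(z)|&\le e^{2T^2}\frac{D_a(y+t\operatorname{Re}z)}{D(y)}+1\le3e^{2T^2}e^{|U(\operatorname{Re}z)|/\eta},&&|z|\le2.
\end{align*}
Let $\nu$ be the harmonic measure at the point $i$ for the half-disc $\{|z|<2,\ \operatorname{Im}z>0\}$. It gives the diameter mass $1-(4/\pi)\arctan(1/2)>2/5$. Since $\log|H|$ is subharmonic, on $\mathcal A_n$ we obtain
\begin{align*}
|H(i)|\le3e^{2T^2}\eta^{2/5}e^Y,\qquad Y=\eta^{-1}\int|U(\operatorname{Re}z)|\,d\nu(z).
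\end{align*}
By \eqref{eqn:U}, the event $\{Y>1\}$ has probability at most $C\delta^{3/20}$. On $\mathcal A_n\cap\{Y\le1\}$, we have $|H(i)|\le C\delta^{1/20}$.

{\it Step 3: summation over the cells.}
Let $\gamma=\exp\{i\omega_0s+i(1-s^2)\omega^Ty_S-s^2(1-s^2)\norm{\omega}_2^2/2\}$. On the cell, $r=s^2/\sigma^2$ lies in $[1-2\zeta,1]$, and the definitions of $v$, $b$, and $t$ give
\begin{align*}
\gamma\, e^{it^Tv+b\norm{t}_2^2/2}=\exp\left\{i\omega_0s+i\omega^T(r\mu_S+(1-r)y_S)-s^2(1-r)\norm{\omega}_2^2/2\right\}.
\end{align*}
Both this expression and $\gamma$ have modulus at most one. Hence $|\gamma H(i)|\le2$, and Step~2 gives $\E'|\gamma H(i)|\le C\delta^{1/20}$. Comparing the two expressions with the two terms of $\psi$, and using that $h$ is Lipschitz, we also find
\begin{align*}
|\post{a\psi}-\gamma H(i)|\le C\zeta T^2\post{a\,(1+\norm{y_S}_2+\norm{\mu_S}_2)}.
\end{align*}
There are at most $\zeta^{-2}$ cells, and $\E'\post{\sigma+\norm{y_S}_2+\norm{\mu_S}_2}\le C$ by \eqref{eqn:loc}. The cells thus contribute at most $C\zeta^{-2}\delta^{1/20}+C\zeta T^2$ to $\E'|\post{\psi}|$.

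Outside the cells, either $\varrho\ge1+\zeta^2$ or $\sigma<\zeta$. As $|\psi|\le2$, the first set contributes at most $C\delta/\zeta^2$ by \eqref{eqn:loc}. On the second set,
\begin{align*}
|\psi|\le T\norm{y_S-\mu_S}_2+\zeta^2T^2(1+\norm{y_S}_2).
\end{align*}
There the average of $\norm{y_S-\mu_S}_2$ over $S$ is at most $2\sqrt k\zeta$ unless $\norm{y-\mu}_n>2\sigma$. The last event has $P_\theta$-probability at most $e^{-n/2}$, so it contributes at most $2e^{n\delta^2-n/2}$ by \eqref{eqn:transfer}. Altogether,
\begin{align}
\E'|\post{\psi}|\le C\delta^{1/200},
\label{eqn:cf}
\end{align}
uniformly over $(\omega_0,\omega)$ of norm at most $T$.

{\it Step 4: smoothing.}
Take a $1$-Lipschitz function $\phi$ on $\R^{k+1}$ with $|\phi|\le1$. Multiply it by a $1$-Lipschitz cutoff that equals one on the centered ball of radius $T$ and vanishes outside the ball of radius $T+1$. This changes its integrals under $\Pi_S$ and $\Pi_S^*$ by at most $1/T$ times their first absolute moments, whose $\E'$-expectations are bounded. Now convolve with $T^{k+1}K(T\,\cdot)$, where $K$ is a fixed Schwartz function with integral one and Fourier transform supported in the unit ball. This changes the function by at most $C/T$ uniformly. The Fourier transform of the result is bounded by $CT^{k+1}$ and vanishes outside the ball of radius $T$. None of these bounds depends on $\phi$, so Fourier inversion and \eqref{eqn:cf} give
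\begin{align*}
\E'd_{\rm BL}(\Pi_S,\Pi_S^*)\le C/T+CT^{2k+2}\delta^{1/200}\le C/T.
\end{align*}
Since $P_{\theta_0}(\mathcal A_n)\to1$, the theorem follows.
\end{proof}

When the posterior is consistent, both $\Pi_S$ and $\Pi_S^*$ collapse to the truth for most $S$, so the content of Theorem~\ref{thm:shape} lies in the inconsistent case. The theorem holds in any fixed orthonormal basis, because \eqref{eqn:ev} is invariant under rotations.

The result is related to the theorem of \citet{cramer1936} that independent summands of a normal variable are normal. The logarithmic rate and the use of complex analysis are familiar from the stability version of that theorem \citep{sapogov1951}. In a similar spirit, \citet{shamai1997} show that the empirical distributions of good codes approach the capacity-achieving input distribution. In our terms, those results describe the prior. Theorem~\ref{thm:shape} describes the posterior given all $n$ observations, and \eqref{eqn:ev} allows this posterior to live on a set of exponentially small prior probability.

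The next two examples show that nothing more can be said about the posterior of $\sigma$, and that the rate cannot be improved.

\begin{example}[Every mixing distribution occurs]
\label{ex:all}
Let $Q_n$ be any distribution on $(0,1]$ with $Q_n(\{1\})\ge1/n$. Take $\sigma/\sigma_0\sim Q_n$ and $\mu\mid\sigma\sim\N_n(\mu_0,(\sigma_0^2-\sigma^2)I_n)$. Then \eqref{eqn:mass} holds with $\epsilon_n^2=\sigma_0^2(\log n)/n$. In this Bayesian model $y$ is independent of $\sigma$, so the posterior of $\sigma/\sigma_0$ is $Q_n$, and $\Pi(\cdot\mid y)=\Pi^*(\cdot\mid y)$. Every distribution on $[0,1]$ is a weak limit of such $Q_n$.
\end{example}

\begin{example}[The rate is attained]
\label{ex:lattice}
Let $\theta_0=(0,1)$, let $\delta_n\to0$ with $n\delta_n^2\ge\log n$, and put $\eta=(\log(1/\delta_n))^{-1/2}$. Denote the $\N(0,\tau)$ density by $\varphi_\tau$. Set $\sigma^2=1/2$, and draw the $\mu_j$ independently from the lattice $\eta\mathbb Z$ with probabilities proportional to $\varphi_{1/2}$. By Poisson summation, the $j$th factor of the evidence is
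\begin{align*}
\frac{\eta\sum_{x\in\eta\mathbb Z}\varphi_{1/4}(x-y_j/2)}{\eta\sum_{x\in\eta\mathbb Z}\varphi_{1/2}(x)}=1+O(e^{-\pi^2/(2\eta^2)})=1+O(\delta_n^4),
\end{align*}
uniformly in $y_j$. Mix this prior with an atom of weight $e^{-n\delta_n^2}$ at $\theta_0$. Then \eqref{eqn:mass} holds with $\epsilon_n=\delta_n$, \eqref{eqn:ev} holds, and the posterior weight of the atom tends to zero uniformly in $y$. The distance from $\mu_j$ to $\eta\mathbb Z$ vanishes under the posterior and has mean $(1+o(1))\eta/4$ under $\Pi^*(\cdot\mid y)$. Hence $d_{\rm BL}(\Pi_S,\Pi_S^*)\ge\eta/5$ for all $y$, all nonempty $S$, and all large $n$. The example also shows that Theorem~\ref{thm:shape} fails in total variation.
\end{example}

We turn to the second question. Let $\bar\mu=\post{\mu}$ and $\bar\sigma^2=\post{\sigma^2}$. Under \eqref{eqn:re}, the residual $y-\bar\mu$ equals $(\bar\sigma^2/\sigma_0^2)(y-\mu_0)$. Solving this equation together with $\norm{y-\mu_0}_n\approx\sigma_0$ leads to the estimator $\hat\theta=(\hat\mu,\hat\sigma)$ defined by
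\begin{align}
\hat\sigma=\frac{\bar\sigma^2}{\norm{y-\bar\mu}_n},\qquad
\hat\mu=y-\hat\sigma\,\frac{y-\bar\mu}{\norm{y-\bar\mu}_n},
\label{eqn:est}
\end{align}
with $\hat\theta=(y,0)$ if $\bar\mu=y$. The rescaling of the residual resembles that in generalized cross-validation for linear smoothers \citep{craven1979}. It turns out to be valid for arbitrary priors.

\begin{theorem}[Recovery of the truth]
\label{thm:rec}
Under \eqref{eqn:ev},
\begin{align}
\big\lVert y-\bar\mu-(\bar\sigma^2/\sigma_0^2)(y-\mu_0)\big\rVert_n=O_P(\sigma_0\sqrt{\delta_n}).
\label{eqn:resid}
\end{align}
Suppose in addition that $\sigma_0^2/\bar\sigma^2=O_P(1/u_n)$ for a sequence $u_n\in(0,1]$ with $\delta_n/u_n\to0$. Then
\begin{align*}
d(\hat\theta,\theta_0)=O_P\big(\sigma_0\sqrt{\delta_n/u_n}\big).
\end{align*}
\end{theorem}

\begin{proof}
Let $R=\post{\sigma^2v}=\bar\sigma^2y-(y-\bar\mu)$. Partition $\{\varrho\le3\}$ into $B_0=\{\varrho\le3,\ \sigma\ge1\}$ and $B_j=\{\varrho\le3,\ 2^{-j}\le\sigma<2^{1-j}\}$ for $j\ge1$. The function $a_j=4^j\sigma^2\ind_{B_j}/9$ takes values in $[0,1]$, and $\post{a_j}\le\min\{1,4^j\bar\sigma^2\}$. Theorem~\ref{thm:score} with $s=2^{-j}$ gives $\norm{\nabla\log D_{a_j}}_n=2^{j+2}\sqrt\delta X_j$, where $\E X_j^2\le1$.

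Observe that $\post{a_jv}=(D_{a_j}/D)\nabla\log D_{a_j}$. Moreover, if $\varrho>3$ and $y\in\mathcal A_n$, then $\norm{\sigma^2v}_n=\norm{\mu-(1-\sigma^2)y}_n\le3\varrho^2$. By \eqref{eqn:ratio}, on $\mathcal A_n$,
\begin{align}
\norm{R}_n\le36\sqrt\delta\sum_{j\ge0}2^{-j}\big(\min\{1,4^j\bar\sigma^2\}+n^{-1}\big)X_j+3\post{\varrho^2\ind\{\varrho>3\}}.
\label{eqn:dyadic}
\end{align}
Together with \eqref{eqn:tail}, this proves \eqref{eqn:resid}.

For the second assertion, divide \eqref{eqn:dyadic} by $\bar\sigma^2$ and use
\begin{align*}
\min\{\bar\sigma^{-2},4^j\}\le\max\{1,u_n/\bar\sigma^2\}\min\{u_n^{-1},4^j\},\qquad
\sum_{j\ge0}2^{-j}\min\{u_n^{-1},4^j\}\le4u_n^{-1/2}.
\end{align*}
Since $u_n\ge\delta\ge n^{-1/2}$, the remaining terms are $O_P(\sqrt\delta)$. It follows that
\begin{align*}
\kappa:=\norm{R}_n/\bar\sigma^2+|\norm{y}_n-1|=O_P(\sqrt{\delta/u_n})=o_P(1).
\end{align*}
Let $w=(y-\bar\mu)/\bar\sigma^2=y-R/\bar\sigma^2$. Then $\hat\sigma=1/\norm{w}_n$, $\hat\mu=y-w/\norm{w}_n^2$, and $|\norm{w}_n-1|\le\kappa$. When $\kappa\le1/2$, we conclude that $|\hat\sigma-1|\le2\kappa$ and $\norm{\hat\mu}_n\le\norm{y-w}_n+|\norm{w}_n-\norm{w}_n^{-1}|\le4\kappa$.
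\end{proof}

The additional assumption only excludes posteriors that nearly interpolate the data. It holds with $u_n=1$ if the prior bounds $\sigma/\sigma_0$ away from zero, and it can also be verified without truncation.

\begin{example}[Inverse gamma]
\label{ex:ig}
Let $\sigma_0$ be fixed, and let the marginal prior of $\sigma^2$ be inverse gamma with shape $A$ and scale $B$. Markov's inequality for $e^{B/(2\sigma^2)}$ gives $\Pi\{\sigma^2<t\}\le2^Ae^{-B/(2t)}$. Under \eqref{eqn:ev}, inequality \eqref{eqn:transfer} then shows that the posterior probability of $\{\sigma^2<B/(4n\delta_n^2)\}$ is $o_P(1)$. We may thus take $u_n=1/(n\delta_n^2)$. If $n\delta_n^3\to0$, then $\hat\theta$ is consistent with no further assumption on the prior for $\mu$.
\end{example}

Our last theorem shows that, for $\delta_n$ of larger order than $n^{-1/3}$, neither the rate nor the condition $\delta_n/u_n\to0$ in Theorem~\ref{thm:rec} can be improved. The construction uses a random codebook that is just large enough to imitate a Gaussian prior. This size is the resolvability threshold of \citet{han1993}, and it corresponds to the critical point of the random energy model \citep{derrida1981}.

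\begin{theorem}[Sharpness of the recovery rate]
\label{thm:sharp}
Let $\delta_n\to0$, $n\delta_n^3\to\infty$, and $u_n\in[1/n,1/2]$. There are priors satisfying \eqref{eqn:ev}, and \eqref{eqn:mass} with $\epsilon_n=\sigma_0\delta_n$, for which $u_n\le\bar\sigma^2/\sigma_0^2\le2u_n$ and
\begin{align*}
P_{\theta_0}\big\{d(\hat\theta,\theta_0)\ge c\sigma_0\min\{1,\sqrt{\delta_n/u_n}\}\big\}\to1,
\end{align*}
where $c>0$ is a universal constant.
\end{theorem}

\begin{proof}
Write $u=u_n$, $h=1-u\ge1/2$, $L=\lceil n\delta^2\rceil$, and $m=\lfloor n/L\rfloor$, so that $m\delta^2\to1$.

{\it Step 1: one block.}
Let $M=\lceil u^{-m/2}\rceil$. Draw $c_1,\dots,c_M\sim\N_m(0,hI_m)$ and $x\sim\N_m(0,I_m)$ independently, and call their joint distribution $P$. Let $MW_j(x)$ be the ratio of the $\N_m(c_j,uI_m)$ density to the $\N_m(0,I_m)$ density at $x$. Given $x$, each $W_j$ has mean $1/M$. Put $Z=\sum_jW_j$ and
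\begin{align*}
\mathcal G=\{Z(x)\le6,\ \norm{\nabla Z(x)}_2^2\ge mh/(2u)\}.
\end{align*}
We claim that $P(\mathcal G)\ge c/\sqrt m$. Define $d\tilde P=MW_1\,dP$. By symmetry, $6P(\mathcal G)\ge\int_{\mathcal G}Z\,dP=\tilde P(\mathcal G)$.

Under $\tilde P$, we have $x=c_1+\sqrt u\,\xi$, where $\xi$ is standard normal and independent of $c_1$. The vectors $c_2,\dots,c_M$ keep their distribution and are independent of $(x,c_1)$. The vectors $x$ and $\xi$ are standard normal with coordinatewise correlation $\sqrt u$. Standardizing $x+\xi$ and $x-\xi$ therefore gives independent standard normal vectors $g$ and $g'$, and
\begin{align*}
\log W_1=\frac{\norm{x}_2^2-\norm{\xi}_2^2}2-\log(Mu^{m/2})=\sqrt h\,g^Tg'-\log(Mu^{m/2}).
\end{align*}
As $1\le Mu^{m/2}\le2$, conditioning on $g$ shows that $\tilde P\{1\le W_1\le2\}\ge c/\sqrt m$.

Under $\tilde P$, the gradient $V=\nabla\log W_1=(c_1-hx)/u$ has distribution $\N_m(0,(h/u)I_m)$ and is independent of $x$. Its component $V^\perp$ orthogonal to $x$ satisfies $\tilde P\{\norm{V^\perp}_2^2<mh/(2u)\}\le e^{-cm}$. By Markov's inequality given $(x,c_1)$, the event
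\begin{align*}
\mathcal F=\Big\{1\le W_1\le2,\ \norm{V^\perp}_2^2\ge mh/(2u),\ \textstyle\sum_{j\ge2}W_j\le4\Big\}
\end{align*}
has $\tilde P$-probability at least $(3/4)(c/\sqrt m-e^{-cm})$. Now reflect $V^\perp$ to $-V^\perp$, keeping $x$, $V-V^\perp$, and $c_2,\dots,c_M$ fixed. This map preserves $\tilde P$. Since $\xi=\sqrt u(x-V)$, it also preserves $W_1$ and $\mathcal F$. It changes $\nabla Z$ by $2W_1V^\perp$, so at least one of the two values of $\norm{\nabla Z}_2$ is at least $W_1\norm{V^\perp}_2$. Hence $\tilde P(\mathcal G)\ge\tilde P(\mathcal F)/2$, which proves the claim. We fix $c_1,\dots,c_M$ such that $\mathcal G$ has probability at least $c/\sqrt m$ with respect to $x$.

{\it Step 2: the prior.}
Under $\Pi_1$, let $\sigma^2=u$. Draw $L$ disjoint blocks of $m$ coordinates of $\mu$ independently from the equal mixture of $\N_m(0,hI_m)$ and the uniform distribution on $c_1,\dots,c_M$. Draw the remaining coordinates independently from $\N(0,h)$. If $y^{(1)},\dots,y^{(L)}$ are the corresponding blocks of $y$, the evidence of $\Pi_1$ is
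\begin{align*}
D^{(1)}(y)=\prod_{l=1}^L\frac{1+Z(y^{(l)})}2\ge2^{-L}.
\end{align*}
The number of blocks in $\mathcal G$ is binomial with mean at least $cL/\sqrt m$, which diverges because $n\delta^3\to\infty$. Each such block adds at least $mh/(98u)$ to $\norm{\nabla\log D^{(1)}}_2^2$. Thus, with probability tending to one,
\begin{align}
\norm{\nabla\log D^{(1)}}_n^2\ge cL\sqrt m/(nu)\ge c\delta/u.
\label{eqn:low}
\end{align}

Let $\Pi$ be $(1-e^{-3L})\Pi_1$ plus an atom of weight $e^{-3L}$ at $\theta_0$. Then \eqref{eqn:mass} holds, and $D\ge2^{-L-1}\ge e^{-n\delta^2}$. The posterior odds $q$ of the atom satisfy $q\le2^{L+1}e^{-3L}\le1/n\le u$. With $R$ as in the previous proof, and since $v=0$ at $\theta_0$,
\begin{align*}
\bar\sigma^2=\frac{u+q}{1+q}\in[u,2u],\qquad \frac R{\bar\sigma^2}=\frac u{u+q}\nabla\log D^{(1)}.
\end{align*}
If $d(\hat\theta,\theta_0)\le1/2$ and $\norm{y}_n\le2$, then \eqref{eqn:est} gives $R/\bar\sigma^2=y-(y-\hat\mu)/\hat\sigma^2$, and hence $\norm{R}_n/\bar\sigma^2\le16\,d(\hat\theta,\theta_0)$. Because $u/(u+q)\ge1/2$, the theorem follows from \eqref{eqn:low}.
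\end{proof}

Taking $u_n=1/2$ in the proof shows that the rate in \eqref{eqn:resid} is also attained in this range of $\delta_n$.

\section{Application}
\label{sec:app}

Throughout this section, $\sigma_0$ is fixed.

\subsection{High-dimensional regression}

We first show that the inconsistent case arises for a familiar prior. Let $\mu_0=X\beta_0$, where $X\in\R^{n\times p}$, $p>n$, and $\beta_0$ has nonempty support $S_0$. Assume that
\begin{align*}
\epsilon_n^2=(|S_0|\log p)/n\to0,\qquad \kappa_n=\norm{p^{-1}XX^T-I_n}_{\rm op}\to0.
\end{align*}
For a design with independent standard normal entries and $p/n\to\infty$, the quantity $\kappa_n$ is of order $\sqrt{n/p}$ with probability tending to one.

Let $\beta=\beta'+\beta''$, where $\beta'$ has any prior satisfying $\Pi\{\norm{X(\beta'-\beta_0)}_n\le\epsilon_n\}\ge e^{-Cn\epsilon_n^2}$, and $\beta''\sim\N_p(0,(\tau^2/p)I_p)$ with $0<\tau<\sigma_0$. If $\beta'$ has the point-mass spike-and-slab prior of \citet[Section~3.1]{jeong2025}, then $\beta$ has a continuous spike-and-slab prior of the type introduced by \citet{george1993}, with spike variance $\tau^2/p$. Let $\sigma^2$ have a positive continuous density on its support $[\underline\sigma^2,\infty)$, where $0<\underline\sigma^2<\sigma_0^2-\tau^2$. We take $\beta'$, $\beta''$, and $\sigma$ to be independent.

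Given $(\beta',\sigma)$, the observation has distribution $\N_n(X\beta',\Sigma)$ with $\Sigma=\sigma^2I_n+\tau^2XX^T/p$. Consider the set on which $\norm{X(\beta'-\beta_0)}_n\le\epsilon_n$ and $|\sigma^2+\tau^2-\sigma_0^2|\le\epsilon_n$. Its prior probability is at least $e^{-Cn\epsilon_n^2}$, and on it the eigenvalues of $\Sigma$ are within $\epsilon_n+\tau^2\kappa_n$ of $\sigma_0^2$. The Kullback-Leibler divergence and variation from $P_{\theta_0}$ are therefore $O(n(\epsilon_n+\kappa_n)^2)$ on this set. The evidence bound cited after \eqref{eqn:ev} then gives \eqref{eqn:ev} with $\delta_n=C(\epsilon_n+\kappa_n)$.

If $\sigma^2\ge\sigma_0^2-\tau^2/2$, all eigenvalues of $\Sigma$ exceed $\sigma_0^2+\tau^2/4$ for large $n$. By Anderson's inequality and a chi-squared tail bound, the event $\{\norm{y-\mu_0}_n^2\le\sigma_0^2+\tau^2/8\}$ then has probability at most $e^{-cn}$ given $(\beta',\sigma)$. Inequalities \eqref{eqn:transfer} and \eqref{eqn:tail} give $\bar\sigma^2\le\sigma_0^2-\tau^2/2+o_P(1)$, and \eqref{eqn:resid} gives
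\begin{align*}
\norm{\bar\mu-\mu_0}_n\ge\tau^2/(2\sigma_0)-o_P(1).
\end{align*}
Both posterior means are thus inconsistent, although the spike variance tends to zero. Nevertheless, Theorem~\ref{thm:rec} applies with $u_n=1$, and $d(\hat\theta,\theta_0)=O_P(\sqrt{\epsilon_n+\kappa_n})$.

\subsection{Nonparametric regression}

Let $\mu_{0j}=f_0(x_j)$ for an $\alpha$-smooth function $f_0$. Give $\sigma^2$ an inverse gamma prior. Independently, let $f$ have any prior such that
\begin{align*}
\Pi\{\norm{f-f_0}_n\le\epsilon_n\}\ge e^{-Cn\epsilon_n^2},
\end{align*}
where $\epsilon_n=n^{-\alpha/(2\alpha+1)}$ up to a logarithmic factor and functions are identified with their values at the design points. This includes the B-spline prior of \citet[Section~3.2]{jeong2025} with any heavier-tailed prior on the dimension. Bounds of this type are also available for the heavy-tailed series priors of \citet{agapiou2024}. Condition \eqref{eqn:mass} holds, and Example~\ref{ex:ig} shows that $\hat\theta$ is consistent whenever $\alpha>1$. No sieve needs to be constructed.

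Theorem~\ref{thm:shape} also determines the coverage of pointwise credible intervals when the posterior is inconsistent. Suppose that the posterior of $\sigma^2/\sigma_0^2$ concentrates at a constant $1-h\in(0,1)$. Let $I_j$ be the equal-tailed credible interval for $f(x_j)$ of level $2\Phi(z)-1$, where $z>0$ and $\Phi$ is the standard normal distribution function. Put $e_j=(y_j-f_0(x_j))/\sigma_0$. For a uniformly chosen $j$, Theorem~\ref{thm:shape} with $k=1$ shows that the posterior of $(f(x_j)-f_0(x_j))/\sigma_0-he_j$ converges weakly in probability to $\N(0,h(1-h))$. Its quantiles converge as well. For all but $o_P(n)$ indices, $I_j$ therefore covers $f_0(x_j)$ exactly when $h|e_j|\le z\sqrt{h(1-h)}$. By the law of large numbers,
\begin{align*}
\frac1n\sum_{j=1}^n\ind\{f_0(x_j)\in I_j\}\longrightarrow2\Phi\left(z\sqrt{\frac{1-h}h}\right)-1
\end{align*}
in probability. The limit depends on the prior only through $h$. The intervals have at least their nominal average coverage if and only if the posterior attributes at least half of the true variance to noise.

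\section{Discussion}
\label{sec:disc}

In the model \eqref{eqn:model}, prior mass alone determines the local shape of the posterior up to the distribution of one scalar, the fraction of the noise variance that is absorbed by the mean. As far as consistency is concerned, the role of the sieve conditions is to force this fraction to zero.

The estimator \eqref{eqn:est} shows how much an inconsistent posterior retains. It does not replace tempering, which attains the prior mass rate for the mean but requires a different posterior. Theorem~\ref{thm:sharp} concerns this particular estimator and requires $n\delta_n^3\to\infty$. We do not know its exact worst-case rate for smaller $\delta_n$, or whether other simple posterior summaries do better. It would also be of interest to let $k$ grow in Theorem~\ref{thm:shape}, and to treat non-Gaussian errors, for which the possible limits should depend on the convolution factors of the error distribution.

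\end{document}
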